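# How Many Irredundant Covers Can a Maximal Monomial Have?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A maximal monomial of a $k$-term DNF formula is determined by any set of terms that covers it irredundantly. We ask the converse question: how many such sets can belong to one monomial? Equivalently, how many minimal unsatisfiable subformulas can a CNF formula with $k$ clauses have? Sperner's theorem gives the upper bound $2^k/\sqrt k$, while product constructions reach only $c^k$ with $c<2$.

This paper shows that Sperner's bound is nearly attained. For every $k\ge2$ there are formulas with at least $2^k/k^{\alpha(k)}$ such sets, where $\alpha(k)=2^{O(\log^* k)}$. This settles the exponential growth rate and determines the second-order term of the exponent up to the factor $2^{O(\log^* k)}$.

**Keywords:** $k$-term DNF formulas, maximal monomials, minimal unsatisfiable subformulas, Sperner's theorem

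## 1 Introduction

A $k$-term DNF formula $\varphi=M_1\vee\dots\vee M_k$ describes a union of $k$ subcubes. A maximal subcube of this union need not be one of the terms, since several terms may cover it together.

Such subcubes are the building blocks of the learner of Liśkiewicz, Lutter, and Reischuk [14], which properly learns $k$-term DNF formulas from positive samples. In its analysis a maximal monomial containing the assignment $x$ is called $(\varphi,x,I)$-maximal if the terms with indices in $I$ cover it and none of them can be omitted. Lemma 7 of [14] shows that $I$ determines the monomial. Hence there are at most $2^k-1$ maximal monomials.

The monomial does not determine $I$. This paper investigates the largest number $\mu(k)$ of index sets that can belong to a single monomial. As we will see, $\mu(k)$ is also the largest number of minimal unsatisfiable subformulas (MUSes) of a CNF formula with $k$ clauses.

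The index sets of one monomial form an antichain, so $\mu(k)\le\binom{k}{\lfloor k/2\rfloor}$ by Sperner's theorem [16]. For covers by arbitrary sets this bound is attained. Subcubes are far more rigid. For example, pairwise intersecting subcubes always have a common point. It is therefore not evident that $\mu(k)$ grows even as fast as $1.99^k$.

### 1.1 Our Contribution

Our main result is
$$\tfrac12\log k\;\le\;k-\log\mu(k)\;\le\;2^{O(\log^*k)}\log k ,$$
where the second inequality is the new one. Thus a uniformly random subset of the clauses of a suitable formula is *minimally* unsatisfiable with almost inverse polynomial probability. Table 1 compares the bounds.

| bound on $\mu(k)$ | value | source |
|---|---|---|
| lower | $\Omega(3^{k/3})$ | repeat each clause of a MUS three times |
| lower | $2^k/k^{2^{O(\log^*k)}}$ | Theorem 1 |
| upper | $2^k/\sqrt k$ | Sperner [16] |

Table 1: Bounds on the number of irredundant covers of a maximal monomial, and on the number of MUSes.

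The formula that we construct counts its own missing clauses. The counting circuits must be encoded so redundantly that they survive the deletion of about half of all clauses. Nevertheless, each surviving clause must be indispensable. We achieve this by letting different parts of the formula count each other.

### 1.2 Related Work

Maximal monomials are also known as prime implicants. Chandra and Markowsky [3] bounded their number by $2^k$. The bound $2^k-1$ is sharp, and Sloan, Szörényi, and Turán [15] determined all extremal formulas. These results count the monomials rather than the covers of one monomial.

Enumerating and counting MUSes are well studied algorithmic problems [13, 2, 8], and Sperner's theorem is cited for their worst case (see e.g. [8]). Extremal results such as [12] concern the size of a single MUS. We are not aware of an earlier construction of $k$ clauses with $2^{k-o(k)}$ MUSes.

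Our starting point, a separate threshold on each block, is the idea behind the classical depth-three circuits for Majority [10]. It loses a logarithmic number of bits per block. Lecomte and Ramakrishnan [11] recently removed the corresponding loss for Majority by means of nonmonotone tests. Unsatisfiability is monotone in the set of clauses, and we use a different method.

Several tools are borrowed. Estimating a cardinality by the leading zeros of hash values is due to Flajolet and Martin [5] and, for pairwise independent hashing, to Alon, Matias, and Szegedy [1]. Certifying by hashing that a set is large goes back to Goldwasser and Sipser [6]. We need the linear-size hash functions of Ishai, Kushilevitz, Ostrovsky, and Sahai [7]. Our addressing of clauses resembles superimposed codes [9] and the product encoding [4]. Protecting a computation by replication is an idea of von Neumann [18].

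Section 2 translates the question to CNF formulas, and Section 3 outlines the construction. Its three components are developed in Sections 4–6 and combined in Section 7. We close with the question that remains open.

## 2 Preliminaries and Definitions

Logarithms are binary, $\log^*$ is the iterated logarithm, and $[n]=\{1,\dots,n\}$. The set of satisfying assignments of $\varphi$ is denoted by $\mathtt{sat}(\varphi)$. A DNF formula is *non-redundant* if deleting any term changes this set. The following notions are from [14].

**Definition 1.** *A monomial $M$ is $(\varphi,x)$-maximal if $x\in\mathtt{sat}(M)\subseteq\mathtt{sat}(\varphi)$ and no literal of $M$ can be deleted while preserving this property. It is $(\varphi,x,I)$-maximal if, in addition, $I$ is an inclusion-minimal set with $\mathtt{sat}(M)\subseteq\bigcup_{i\in I}\mathtt{sat}(M_i)$.*

For $k\ge2$ let $\mu(k)$ be the largest number of sets $I$ for which one monomial is $(\varphi,x,I)$-maximal, over all non-redundant $k$-term DNF formulas $\varphi$ and all $x$. The number of variables is unrestricted.

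A CNF formula is an indexed family of nonempty, non-tautological clauses. Repetitions are allowed for convenience and will be removed at the end. A *MUS* is an inclusion-minimal unsatisfiable subfamily.

**Lemma 1.** *$\mu(k)$ equals the largest number of MUSes of a CNF formula with $k$ clauses.*

*Proof.* Let $M$ be $(\varphi,x)$-maximal. If $\mathtt{sat}(M)\subseteq\mathtt{sat}(M_i)$ for some $i$, then $M=M_i$, and by non-redundancy $\{i\}$ is its only index set. Otherwise, discard the terms disjoint from $M$, restrict the others to $\mathtt{sat}(M)$, and negate them. This gives at most $k$ clauses whose MUSes are the index sets of $M$. Adding further clauses destroys no MUS.

Conversely, let $C_1,\dots,C_k$ be unsatisfiable. With new variables $s_1,\dots,s_k$ put
$$M_i=\neg C_i\wedge\bigwedge_{j\ne i}s_j,\qquad M=s_1\wedge\dots\wedge s_k .$$
The minimal covers of $M$ are exactly the MUSes. If $s_i=0$ and all other $s_j$ are $1$, then $\varphi=\bigvee_j M_j$ reduces to the nonconstant function $\neg C_i$, contributed by $M_i$ alone. Hence $\varphi$ is non-redundant and $M$ is maximal. □

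It will be useful to regard some clauses as always present.

**Definition 2.** *A* pair *$(H,S)$ consists of two CNF formulas, the* hard *and the* soft *clauses. A* core *is an inclusion-minimal $A\subseteq S$ such that $H\cup A$ is unsatisfiable. By $\|H\|$ we denote the number of clauses plus the number of variables of $H$.*

**Lemma 2.**
*a) The formula $H\cup S$ has at least as many MUSes as $(H,S)$ has cores.*
*b) $\mu(k+k')\ge\mu(k)\,\mu(k')$ for $k,k'\ge2$.*

*Proof.* a) If $A$ is a core, every MUS of $H\cup A$ has soft part exactly $A$.

b) Take extremal formulas for $k$ and $k'$. Add a new literal $v$ to all clauses of the first and $\neg v$ to all clauses of the second. The union of a MUS of the first and a MUS of the second becomes a MUS. □

Circuits have fan-in two, and their size counts gates and inputs. We use the standard circuits of size $O(nw)$ for adding $n$ numbers of $w$ bits, for selecting one of $n$ words of $w$ bits by its address, and for sending a word to one of $n$ addresses. Leading zeros can be counted in linear size. By Tseitin's transformation [17], acceptance by a circuit of size $\sigma$ can be expressed by a CNF formula $\Gamma$ with auxiliary variables and $\|\Gamma\|=O(\sigma)$.

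**Fact 1 ([7]).** *For every $n$ there is a distribution on functions $h:\{0,1\}^n\to\{0,1\}^n$, each computable by a circuit of size $O(n)$, such that $(h(x),h(y))$ is uniformly distributed whenever $x\ne y$.*

## 3 The Main Construction

Let us begin with a simple pair. For even $r$ take the soft clauses
$$\neg u_j\vee y_i\qquad(j\in[T],\ i\in[r]),$$
arranged in $T$ rows of length $r$. The hard clauses say that some $u_j$ is true and that fewer than $r/2$ of the $y_i$ are true. This requires $O(r)$ clauses. Choosing exactly $r/2$ clauses in every row gives a core. We obtain $k=Tr+O(r)$ clauses with
$$\binom{r}{r/2}^T\ge2^{\,k-O(r+T\log r)}$$
MUSes. For $r$ near $\sqrt{k\log k}$ this is already $2^{k-O(\sqrt{k\log k})}$. The gain comes from using one counting circuit for all rows.

Two losses remain. The term $r$ pays for the hard clauses. To avoid it, we will store each hard clause inside about $\log k$ soft clauses, so that a typical subformula retains a copy. This permits $r$ close to $k/\log k$ and $T$ close to $\log k$.

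The term $T\log r$ pays for fixing the size of every row. We will fix only the total size. While reading one row exactly, the circuit will estimate how many clauses are missing from the other rows. The error of this estimate will not grow with $r$, so fixing the error is much cheaper than fixing the size of a row. Applying this idea on $O(\log^*k)$ scales gives the following result.

**Theorem 1.** *There is a constant $\kappa$ such that for all $k\ge2$,*
$$2^{\,k-2^{\kappa\log^*k}\log k}\;\le\;\mu(k)\;\le\;\binom{k}{\lfloor k/2\rfloor}.$$
*The same bounds hold for the largest number of MUSes of a CNF formula with $k$ pairwise distinct clauses.*

Section 4 constructs the estimator. In Section 5 we use it to obtain a pair with many cores and a small hard part. Section 6 shows how to store the hard clauses in soft ones.

## 4 Estimating the Size of a Set from Sparse Probes

Let $K\ge2$, let $n$ be a positive multiple of $K$, and let $U=[n]\times[K]$. The sets $\{i\}\times[K]$ are called *windows*.

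**Definition 3.** *A* probe *is a set $V\subseteq U$ with at most two elements in each window. It is encoded by two possibly empty pointers per window. An* estimator *is a circuit that receives a probe and additional guess bits, and either rejects or outputs an integer. It must accept the empty probe for some guess. For $Z\subseteq U$ let $\mathrm{est}(Z)$ be its largest output over all probes $V\subseteq Z$ and all guesses.*

**Proposition 1.** *For every distribution on the subsets $Z$ of $U$ there is an estimator of size $O(n\log K)$, with $O(\log n)$ output bits, such that*
$$\mathbb E\,\bigl|\,\mathrm{est}(Z)-|Z|\,\bigr|=O(K^2).$$
*All implied constants are absolute.*

The essential point is that the error does not depend on $n$. To prove this, we write an exponential function as a positive combination of monotone tests with small certificates. Put
$$\gamma=2^{1/(2K^2)},\qquad \beta_i=\gamma^{i-K}(1-\gamma^{-1})\quad(i\in[K]),\qquad B=\sum_{i=1}^K\beta_i=1-\gamma^{-K}.$$
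Since $B\le(\ln2)/(2K)$, we have
$$\rho:=\sum_{i\text{ odd}}\binom{K-1}{i}B^i\;\le\;(1+B)^K-1\;\le\;\sqrt2-1 .$$
For $a\in\{0,\dots,K\}^K$ let $|a|$ be the number of nonzero entries, and let $\beta(a)=\prod_{j:\,a_j\neq0}\beta_{a_j}$. For $z\in\{0,\dots,K\}^K$ let $O_a(z)$ be the indicator that $z_j\ge a_j>0$ for some $j$. Define $O_{a,<j}(z)$ in the same way using only indices smaller than $j$. We introduce the following *labels*, where brackets denote indicators.

| label $\ell$ | test $\chi_\ell(z)$ | weight $\omega(\ell)$ |
|---|---|---|
| $a=0$ | $1$ | $\gamma^{-K^2}$ |
| $a$ with $\lvert a\rvert=1$ | $O_a(z)$ | $(1-\rho)\beta(a)$ |
| $a$ with $\lvert a\rvert\ge3$ odd | $O_a(z)$ | $\beta(a)$ |
| $(a,j)$ with $\lvert a\rvert$ even and $a_j\ne0$ | $[z_j\ge a_j]\,O_{a,<j}(z)$ | $\beta(a)$ |

Every test is a disjunction of monotone conditions, each involving at most two coordinates. Since $\beta_i=\Theta(K^{-2})$, all weights lie between $K^{-O(K)}$ and $1$.

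**Lemma 3.** *For every $z$ it holds that $\sum_\ell\omega(\ell)\chi_\ell(z)=\gamma^{z_1+\dots+z_K-K^2}$.*

*Proof.* Telescoping gives $\gamma^{z_j-K}=1-\sum_i\beta_i[z_j<i]$. Multiplying these identities, we get
$$\gamma^{z_1+\dots+z_K-K^2}=\sum_a(-1)^{|a|}\beta(a)\bigl(1-O_a(z)\bigr)=\gamma^{-K^2}-\sum_{a\ne0}(-1)^{|a|}\beta(a)O_a(z).$$
For even $|a|>0$ substitute
$$-O_a(z)=\sum_{j:\,a_j\ne0}[z_j\ge a_j]\,O_{a,<j}(z)-\sum_{j:\,a_j\ne0}[z_j\ge a_j].$$
This holds because the first sum counts all satisfied conditions except the first one. The second sums contribute the total coefficient $-\rho\beta_i$ to each test $[z_j\ge i]$. Combining this with the terms for $|a|=1$ gives the weights in the table. □

*Proof (Proposition 1).* Divide the windows into $n/K$ *cells* of $K$ windows each. The $j$-th *block* of a cell consists of its $K$ elements with second coordinate $j$.

A *labeling* $\ell$ chooses one label for each cell. Its weight $\omega(\ell)$ is the product of the weights of these labels. It is *valid* for $Z$ if in each cell the chosen test accepts the vector that counts the elements of $Z$ in the blocks. By Lemma 3,
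$$\sum_{\ell\text{ valid}}\omega(\ell)=2^\theta,\qquad\text{where }\ \theta=\frac{|Z|-nK}{2K^2}\le0. \tag{1}$$

The estimator guesses a labeling, in a fixed unique encoding of $O(n\log K)$ bits, and two blocks in each cell. It counts the elements of $V$ in these two blocks and evaluates the test of the cell with all other counts set to zero. It rejects if an encoding is malformed or a test fails. This takes $O(K\log K)$ gates per cell. By the form of the tests, a labeling can pass with some probe $V\subseteq Z$ if and only if it is valid for $Z$. The all-zero labeling always passes.

Next the estimator computes an integer $\lambda(\ell)$ with $|\lambda(\ell)-\log\omega(\ell)|\le1$. Note that $\log\omega(\ell)$ is an integer combination of the three constants
$$\log\gamma,\qquad\log(1-\gamma^{-1}),\qquad\log(1-\rho).$$
The coefficients have absolute value at most $nK$ and are obtained from $\ell$ by counting and addition, using $O(n\log K)$ gates. Multiplying them by approximations of the constants and rounding takes $O(\log^2n)$ further gates.

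Choose $n'=O(n\log K)$ at least as large as the length of a labeling and as every $-\lambda(\ell)$. Take $h$ on $n'$ bits from Fact 1, and let $\zeta(\ell)$ be the number of leading zeros of the hash value of the padded encoding of $\ell$. The output is $nK+2K^2(\lambda(\ell)+\zeta(\ell))$. Therefore
$$\mathrm{est}(Z)-|Z|=2K^2(X-\theta),\qquad X=\max_{\ell\text{ valid}}\bigl(\lambda(\ell)+\zeta(\ell)\bigr).$$

Fix $Z$ and let $h$ be random. For an integer $s$, the event $\lambda(\ell)+\zeta(\ell)\ge s$ has probability at most $2^{\lambda(\ell)-s}$, with equality if $0\le s-\lambda(\ell)\le n'$. By (1) and the union bound,
$$\Pr[X\ge s]\le2^{\theta+1-s}.$$
Now let $s\le\theta$. If some valid labeling has $\lambda(\ell)\ge s$, then $X\ge s$ always holds. Otherwise we are in the case of equality for all valid labelings. Their events are pairwise independent, and the probabilities sum to at least $2^{\theta-1-s}$. Chebyshev's inequality yields
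$$\Pr[X<s]\le2^{s+1-\theta}.$$
Hence $\mathbb E_h|X-\theta|=O(1)$ for every $Z$. Averaging over $Z$ and fixing a best $h$ completes the proof. □

## 5 Counting Missing Clauses with Few Variables

In this section we construct the pair from which the final formula is assembled. A clause is *positive* if it contains only unnegated variables, and *negative* if it contains only negated ones.

**Proposition 2.** *There is a constant $\kappa_0$ such that, with $f(m)=2^{\kappa_0\log^*m}\log m$, the following holds for all sufficiently large $m$. There are a pair $(\Gamma,E)$ and a partition of $E$ into* bundles *such that:*

*a) $m-\sqrt m\le|E|\le m$.*

*b) $E$ is the union of formulas $E_1,\dots,E_N$ of positive clauses over pairwise disjoint sets $Y_1,\dots,Y_N$ of variables of $\Gamma$. These sets have a common size $\nu=m^{o(1)}$, and every $E_i$ is a union of at least $\nu$ bundles.*

*c) The number of bundles is at least $2\max\{\|\Gamma\|,\sqrt m\}$.*

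*d) At least $2^{|E|-f(m)}$ cores intersect every bundle.*

The proof proceeds by induction on the following objects. Throughout, $Z$ should be thought of as the set of deleted clauses.

**Definition 4.** *A* counter *of type $(N,p,\nu)$ has $N$* units*. They are copies, on disjoint variables called* switches*, of one formula with $p$ positive clauses and $\nu$ variables. Let $E$ be the family of all $Np$ clauses. The counter also has a circuit, which maps the switches and additional guess bits to $\{0,\dots,|E|\}$, and a nonempty family $\mathcal Z$ of subsets of $E$.*

*Let $\mathrm{val}(Z)$ be the largest output over all guesses and all switch assignments satisfying $E\setminus Z$. For every $Z\in\mathcal Z$ we require*
$$\mathrm{val}(Z)\le|Z|,\qquad\mathrm{val}(Z\cup\{e\})\ge|Z|+1\quad\text{for all }e\in E\setminus Z. \tag{2}$$
*The* loss *of the counter is $|E|-\log|\mathcal Z|$.*

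The next lemma multiplies the number of clauses by $t$, but the total number of switches by at most $5$.

**Lemma 4.** *Consider a counter of type $(N,p,\nu)$ with clauses $E$, family $\mathcal Z$, loss $\Delta$, and circuit size $\sigma$. Let $t\ge2$, $q=4t^2p$, and $K=(t-1)qp$, and suppose that $qK$ divides $N$. Then there is a counter of type $(N/q,\,tqp,\,\nu')$ with*
$$\nu'\le5q\nu,\qquad\text{circuit size}\le\sigma+O(N\nu),\qquad\text{loss}\le t\bigl(\Delta+O(\log(tp))\bigr).$$
*Its clauses are indexed by $[t]\times E$. Each new unit corresponds to $t$ copies of $q$ consecutive old units, and the new family is a subset of $\mathcal Z^t$.*

*Proof.* We define the clauses, the family, and the circuit in this order.

**The clauses.** Within a new unit, index the clauses by $(a,c,e)\in[t]\times\mathbb Z_q\times[p]$. Here $a$ is the copy, $c$ the old unit, and $e$ a clause of the old unit. There are two kinds of switches.

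First, there are $3q$ *banks*, indexed by $\{0,1,2\}\times\mathbb Z_q$. Each bank is a copy of the $\nu$ switches of an old unit. We associate with $(a,c)$ the three banks
$$(s,\ c+sa),\qquad s=0,1,2 .$$

Second, let $Q=2tp$, so that $Q^2=qp$, and identify the pairs $(c,e)$ with the points $(x,y)\in\mathbb Z_Q^2$. Each copy $a$ has three sets of $Q$ *locks* of its own, each indexed by $\mathbb Z_Q$. The locks of $(a,c,e)$ are number $x$ of the first set, number $y$ of the second, and number $x+y$ of the third.

The clause $(a,c,e)$ is the disjunction of its three locks and of the copies of $e$ on the three banks of $(a,c)$. Thus $\nu'=3q\nu+3tQ\le5q\nu$.

**Fact 2.** *Distinct clauses share at most one lock. The pairs $(a,c)$ and $(b,c')$ share at most one bank if $a\ne b$, and none if $a=b$ and $c\ne c'$.*

Indeed, any two of $x$, $y$, $x+y$ determine $(x,y)$. Two common banks for $a\ne b$ would make $q$ divide a nonzero number $(s-s')(a-b)$ of absolute value less than $2t$. The last assertion is immediate.

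**The family.** For $b\in[t]$ identify the clauses outside copy $b$ with $[N/q]\times[K]$, taking one window per new unit and keeping the order of the remaining copies. Choose $Z=(Z_1,\dots,Z_t)$ uniformly from $\mathcal Z^t$, and let $Z_{-b}$ be its part outside copy $b$. The distribution of $Z_{-b}$ does not depend on $b$. Take the estimator of Proposition 1 for this distribution.

By Markov's inequality, with probability at least $1/2$ all $t$ errors $\mathrm{est}(Z_{-b})-|Z_{-b}|$ have absolute value $O(tK^2)$. Since $K\le4t^3p^2$, there are integers $\varepsilon_1,\dots,\varepsilon_t$ of this magnitude such that a fraction $(tp)^{-O(t)}$ of $\mathcal Z^t$ satisfies
$$\mathrm{est}(Z_{-b})=|Z_{-b}|+\varepsilon_b\qquad\text{for all }b. \tag{3}$$
These sets form the new family. Its loss is as claimed.

**The circuit.** It is given by Algorithm 1. If a guess is malformed, a check fails, or the estimator rejects, the output is $0$.

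> **Algorithm 1:** the circuit of the new counter
>
> 1. Guess $b\in[t]$. Check that all locks of copy $b$ are false.
> 2. In each new unit guess two banks with $s\ge1$. Check that all other banks with $s\ge1$ are entirely false.
> 3. For each old unit $c$ compute the bitwise OR of the three banks of $(b,c)$. Run the old circuit on these values, obtaining $v_1$.
> 4. Guess a probe $V$ among the clauses outside copy $b$. Check that every clause of $V$ is false.
> 5. Run the estimator on $V$, obtaining $v_2$.
> 6. Output $v_1+v_2-\varepsilon_b$, clipped to $\{0,\dots,t|E|\}$.

Apart from the old circuit, steps 1–4 need $O(q\nu)$ gates per new unit. In step 3 the banks $(0,c)$ are already in place, and only the two guessed banks have to be moved. In step 4, for each of the two pointers, we select three locks and three banks, evaluate the $p$ old clauses on the OR of these banks, and select the relevant result. The address arithmetic takes $O(\log^2q)$ gates. Steps 5 and 6 need $O((N/q)\log K+t\log K+\log N)=O(N)$ gates in total. This proves the size bound.

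It remains to verify (2) for a set $Z$ of the new family.

*Claim 1: Every assignment that satisfies the clauses outside $Z$ gives output at most $|Z|$.*

Assume that all checks succeed. The locks of copy $b$ are false, so the values computed in step 3 satisfy the old clauses outside $Z_b$. Hence $v_1\le|Z_b|$. The clauses of $V$ are false, so $V\subseteq Z_{-b}$. By (3) we get $v_2\le|Z_{-b}|+\varepsilon_b$, and the claim follows.

*Claim 2: After deleting one more clause, an output of at least $|Z|+1$ is possible.*

Let the additional clause lie in copy $b$. By (2) for the old counter, there are a guess and an assignment $\tau$ of the old switches that satisfies the remaining clauses of this copy and gives $v_1\ge|Z_b|+1$. Choose also a probe $V\subseteq Z_{-b}$ and a guess attaining $\mathrm{est}(Z_{-b})$. We set the switches of each new unit as follows. Recall that the unit contains at most two clauses of $V$.

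Make the locks of copy $b$ and the locks of the clauses of $V$ false, and all other locks true. By Fact 2, every clause outside copy $b$ and outside $V$ has a true lock.

Call a bank *touched* if it belongs to a clause of $V$. By Fact 2, each $(b,c)$ has an untouched bank. Choose $(0,c)$ if it is untouched, and another untouched bank otherwise. The second case occurs for at most two values of $c$. The chosen banks are distinct. Write the values of $\tau$ on old unit $c$ into the bank chosen for $c$, and make all other banks entirely false.

Now all undeleted clauses are satisfied and all clauses of $V$ are false. For suitable guesses every check succeeds, and step 3 recovers $\tau$. By (3) the output is at least $|Z_b|+1+|Z_{-b}|=|Z|+1$. □

*Proof (Proposition 2).* Put $L=\lceil\log m\rceil+1$. Let $T$ be the least power of two with $T\ge2^{\kappa_1\log^*m}L$, where the constant $\kappa_1$ will be chosen below. Define
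$$1=T_0<T_1<\dots<T_d=T$$
downwards by letting $T_{j-1}$ be the least power of two that is at least $\log T_j$. For large $m$ we have $T\le m$. Hence $d=O(\log^*m)$, with a constant independent of $\kappa_1$.

We will apply Lemma 4 with $t_j=T_j/T_{j-1}$ for $j=1,\dots,d$. The corresponding parameters are
$$p_0=1,\qquad q_j=4t_j^2p_{j-1},\qquad p_j=4t_j^3p_{j-1}^2,\qquad K_j=(t_j-1)q_jp_{j-1}<p_j .$$
Induction gives
$$\log p_j\le5(2^j-1)\log T_j . \tag{4}$$
Consequently $R=\prod_jq_jK_j\le p_d^{2d}=m^{o(1)}$. Let $r$ be the largest multiple of $R$ with $Tr\le m$. Then $Tr\ge m-\sqrt m$ for large $m$. Put $P=\prod_jq_j$. Since $t_d\ge T/(2\log T)$, we also have $P\ge t_d^2\ge L$.

The initial counter has type $(r,1,1)$. Its clauses are $y_1,\dots,y_r$, and its circuit counts the false switches. Thus $\mathrm{val}(Z)=|Z|$ for every $Z$. Divide these clauses into consecutive runs of length $P$, and each run into bundles of sizes between $L$ and $2L$. Let the initial family consist of all sets that contain no entire bundle. Since $r2^{-L}\le1/2$, its loss $\Delta_0$ is at most $1$.

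Now apply Lemma 4 $d$ times. The choice of $r$ guarantees the divisibility conditions. The final counter has a family $E$ of $Tr$ clauses, $\nu\le5^dP=m^{o(1)}$ switches per unit, and circuit size $O(5^dr)$. By (4) and $T_{j-1}\ge\log T_j$, the successive losses satisfy
$$\frac{\Delta_j}{T_j}\le\frac{\Delta_{j-1}}{T_{j-1}}+O\!\left(\frac{\log p_j}{T_{j-1}}\right)\le\frac{\Delta_{j-1}}{T_{j-1}}+O(2^j).$$
Hence $\Delta_d=O(2^dT)$.

The bundles of $E$ are the $T$ copies of the initial bundles. Every final unit is a union of at least $TP/(2L)$ bundles, and there are at least $Tr/(2L)$ bundles in total. No member of the final family $\mathcal Z$ contains a bundle.

Let $z$ be the most frequent cardinality in $\mathcal Z$. Let $\Gamma$ be the Tseitin formula saying that the output exceeds $z$, so that $\|\Gamma\|=O(5^dr)$. By (2), $E\setminus Z$ is a core of $(\Gamma,E)$ for every $Z\in\mathcal Z$ of size $z$, and it intersects every bundle. The number of these cores is at least $2^{|E|-\Delta_d}/(m+1)$.

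For sufficiently large $\kappa_1$, the ratio $T/L$ exceeds the constant multiple of $5^d$ needed for b) and c). Finally, $\Delta_d+\log(m+1)\le f(m)$ for sufficiently large $\kappa_0$, which gives d). □

## 6 Storing the Hard Clauses in Soft Clauses

The pair $(\Gamma,E)$ still has many hard clauses. We now show that a constant number of copies of $E$ can carry their own copies of $\Gamma$. They can also carry the hard clauses of another pair.

**Proposition 3.** *Let $m$ be sufficiently large, and let $(\Gamma,E)$ be as in Proposition 2. For every pair $(H,S)$ with $H\neq\emptyset$ and $\|H\|\le\sqrt m$ there is a pair $(H',S')$ with $H'\ne\emptyset$,*
$$\|H'\|\le m^{1/4},\qquad|S'|=|S|+64|E|,$$
*and at least $2^{64(|E|-f(m))}$ times as many cores as $(H,S)$.*

*Proof.* We first make all clauses of $H$ and $\Gamma$ positive or negative in the standard way. For each of their variables $v$ introduce a new variable $v'$, replace $\neg v$ by $v'$ in the hard clauses, and add $v\vee v'$ and $\neg v\vee\neg v'$. This does not change the cores.

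Let $H^0$ be the transformed $H$, with variable set $X^0$. Let $H^1,\dots,H^4$ be copies of the transformed $\Gamma$ on new, pairwise disjoint variable sets $X^1,\dots,X^4$. For $a\in[4]$ write $e^a$ and $Y_i^a$ for the copies of $e\in E$ and $Y_i$ on $X^a$.

For each $b\in\{0,\dots,4\}$ consider four *lists* of clauses over $X^b$:

- $\mathrm{Pos}^b$ and $\mathrm{Neg}^b$ consist of the positive and the negative clauses of $H^b$, respectively;
- $\mathrm{One}^b$ and $\mathrm{Zero}^b$ consist of the unit clauses $v$ and $\neg v$, respectively, for all $v\in X^b$.

All lists are nonempty. By Proposition 2c), none is longer than the number of bundles.

**The soft clauses.** A *group* $G=(a,\Lambda)$ consists of a list $\Lambda$ over some $X^b$ and an index $a\in[4]$ with $a\ne b$. There are $64$ groups.

For each group choose a surjection from the bundles to the clauses of $\Lambda$. If $\Lambda=\mathrm{Zero}^b$ with $b\ge1$, we require:

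$(*)$ For $i<N$ and $y\in Y_{i+1}^b$, the clause $\neg y$ is the image of a bundle contained in $E_i$.

This is possible by Proposition 2b) and c). First reserve one bundle for each clause in $(*)$, then one for each remaining clause, and map the other bundles arbitrarily.

The image of the bundle containing $e$ is called the *payload* $\pi_G(e)$. With new variables $u_G$ and $u_0$, let $S'$ consist of
$$\neg u_G\vee e^a\vee\pi_G(e)\quad\bigl(G=(a,\Lambda),\ e\in E\bigr),\qquad\qquad\neg u_0\vee C\quad(C\in S).$$
Setting $u_G$ true *enables* $G$, and setting $u_0$ true enables $S$.

**The hard clauses.** We define $65$ *modes*, one for each group and one for $S$. Each mode has two distinct *trusted* indices $c,c'\in[4]$.

- Let $G=(a,\Lambda)$ with $\Lambda$ over $X^b$. For mode $G$ fix distinct $c,c'\in[4]\setminus\{a,b\}$. This mode enables $G$ and the *helper groups*
$$(c,\mathrm{Zero}^{c'}),\quad(c',\mathrm{Zero}^{c}),\quad(c,\mathrm{Pos}^a),\quad(c,\mathrm{Neg}^a),\quad(c,\overline\Lambda).$$
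Here $\overline\Lambda=\mathrm{Zero}^b$ if the clauses of $\Lambda$ are positive, and $\overline\Lambda=\mathrm{One}^b$ if they are negative. Note that $G$ is not among its helper groups, since $a\notin\{c,c'\}$.
- Mode $0$ has $c=3$ and $c'=4$. It enables $S$ and the helper groups
$$(3,\mathrm{Zero}^4),\quad(4,\mathrm{Zero}^3),\quad(3,\mathrm{Pos}^0),\quad(3,\mathrm{Neg}^0).$$

Introduce a variable $w_g$ for each mode $g$. The formula $H'$ consists of the clause $\bigvee_gw_g$ and of binary clauses saying that $w_g$ enables everything listed for $g$ and makes all variables in $Y_1^c\cup Y_1^{c'}$ false. Thus $\|H'\|=O(\nu)\le m^{1/4}$.

Now choose a core $A_0$ of $(H,S)$. For each group $G$ choose a core $A_G$ of $(\Gamma,E)$ that intersects every bundle. Let $A\subseteq S'$ consist of the corresponding clauses. Different choices give different sets $A$. By Proposition 2d) it suffices to show that $A$ is a core of $(H',S')$.

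*Claim 1: If an assignment satisfies $H'\cup A$ and $w_g$, then it satisfies the lists of all helper groups of mode $g$.*

We show by induction on $i$ that all variables of $Y_i^c\cup Y_i^{c'}$ are false. For $i=1$ this is enforced by $H'$. Let $y\in Y_{i+1}^{c'}$. By $(*)$, and because every bundle is intersected, the enabled group $(c,\mathrm{Zero}^{c'})$ has a clause in $A$ with payload $\neg y$ and $e\in E_i$. By induction $e^c$ is false, so $y$ is false. The argument for $Y_{i+1}^c$ is symmetric.

Therefore $e^c$ and $e^{c'}$ are false for all $e\in E$. Every clause of a helper group that belongs to $A$ must thus be satisfied by its payload. Each clause of the list occurs as such a payload, and the claim follows.

*Claim 2: $H'\cup A$ is unsatisfiable.*

A satisfying assignment makes some $w_g$ true. If $g=0$, it satisfies $A_0$ and, by Claim 1, also $H^0$. This is impossible.

If $g=G=(a,\Lambda)$, then by Claim 1 it satisfies $H^a$ and $\overline\Lambda$. The latter makes all payloads of $G$ false. Since $G$ is enabled, $e^a$ is true for every $e\in A_G$. This contradicts the fact that $A_G$ is a core of $(\Gamma,E)$.

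*Claim 3: Deleting any clause of $A$ makes $H'\cup A$ satisfiable.*

Suppose that the deleted clause belongs to $G=(a,\Lambda)$, with $\Lambda$ over $X^b$, and corresponds to $e\in A_G$. Make $w_G$ the only true mode variable, and enable exactly what this mode requires. Since $a,b,c,c'$ are distinct, we can independently

- make all variables of $X^c\cup X^{c'}$ false,
- assign $X^b$ so that $\overline\Lambda$ holds, and
- assign $X^a$ so that $H^a$ and the copy of $A_G\setminus\{e\}$ hold.

Then $H'$ is satisfied. The clauses of the helper groups are satisfied by their payloads, and the remaining clauses of $G$ in $A$ by their parts over $X^a$. Every other clause is satisfied because it is not enabled.

If the deleted clause comes from $C\in A_0$, use mode $0$ in the same way. Make $X^3\cup X^4$ false and satisfy $H^0\cup(A_0\setminus\{C\})$. □

## 7 The Size of the Final Formula and the Number of Its MUSes

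*Proof (Theorem 1).* The upper bound is Sperner's theorem. For the lower bound put $\delta(k)=k-\log\mu(k)$. We show that $\delta(k)=O(f(k))$.

Fix a large constant $m_0$ above which Proposition 3 applies. Given $m\ge m_0$, let $m_1=m$ and $m_{i+1}=\lceil\sqrt{m_i}\,\rceil$. Start with the pair $(\{v\},\{\neg v\})$, which has one core. Apply Proposition 3 with $m_1,m_2,\dots$ as long as $m_i\ge m_0$. Each application is permitted, because the preceding one leaves a hard part of size at most $m_{i-1}^{1/4}\le\sqrt{m_i}$.

The final hard part has constant size. By Proposition 2a), the total number $k'$ of hard and soft clauses satisfies
$$|k'-64m|=O(\sqrt m).$$
The numbers $\log m_i$ decrease geometrically. Hence Lemmas 1 and 2a) give
$$\delta(k')\le64\sum_if(m_i)+O(1)=O(f(m)).$$

For an arbitrary large $k$ take $m=\lfloor(k-k^{2/3})/64\rfloor$. Then $2\le k-k'\le k^{3/4}$, and Lemma 2b) yields
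$$\delta(k)\le\delta(k')+\delta(k-k')\le O(f(k))+\delta(k-k').$$
Since $f(k-k')\le\frac34f(k)$, induction gives $\delta(k)=O(f(k))$.

To obtain distinct clauses, start with an extremal formula on $k-\lceil\log k\rceil$ clauses. Introduce $\lceil\log k\rceil$ new variables, add a different subset of them to each clause, and take their negations as hard unit clauses. The cores of this pair are the original MUSes. By Lemma 2a), this costs only $O(\log k)$ in the exponent. Increasing $\kappa$ absorbs the constant factors and the finitely many small values of $k$. □

## 8 Conclusions

We have shown that a single maximal monomial of a non-redundant $k$-term DNF formula can have at least $2^k/k^{2^{O(\log^*k)}}$ irredundant covers, and that $k$ clauses can have as many minimal unsatisfiable subformulas. Restricting from arbitrary sets to subcubes therefore changes Sperner's bound by at most an almost polynomial factor.

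Our argument does not remove the factor $2^{O(\log^*k)}$. It arises because each of the $O(\log^*k)$ applications of Lemma 4 costs a constant factor. Is $\mu(k)\ge2^k/k^{O(1)}$?
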